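\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\cost}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\title{Differentially Private Multiway Cut:\\ A Short Proof by Sampling the Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chandra, Dinitz, Fan and Zou states that multiway cut has a polynomial-time $(\eps,0)$-differentially private algorithm of expected cost $1.2965\cdot\OPT+\tilde O(nk/\eps)$. We give a short proof, for arbitrary nonnegative weights and with additive error $O(nk/\eps)$. We sample a fractional cut from the exponential mechanism and round it. Privacy then follows because an edge has length at most one in every fractional cut. Accuracy and efficient sampling both follow by shrinking a cube. We also show, on six vertices, that the perturbed linear program in the original proof is not purely private, so that argument cannot simply be shortened.
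\end{abstract}

\section{Introduction}

The edges of a graph often record sensitive relationships, and differential privacy~\cite{DMNS06} limits what an algorithm can reveal about any one of them. An algorithm is $(\eps,0)$-differentially private if changing one edge weight by at most one changes the probability of every event by a factor of at most $e^\eps$. In multiway cut, the algorithm must publish a cheap partition of $n$ vertices that separates $k$ given terminals.

Dalirrooyfard, Mitrovi\'c and Nevmyvaka~\cite{DMN23} solved this problem privately with approximation ratio $2$. Chandra, Dinitz, Fan and Zou~\cite{CDFZ} observed that the $1.2965$-approximate rounding of Sharma and Vondr\'ak~\cite{SV14} never looks at the weights. It therefore suffices to find a good private solution of the simplex embedding relaxation of~\cite{CKR00}. This leaves one question.

\begin{quote}
\emph{Question: What is the most direct way to release a near-optimal simplex embedding with pure differential privacy?}
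\end{quote}

\paragraph{Input Perturbation.}
The approach of~\cite{CDFZ} is to perturb the edges at the terminals and solve the resulting linear program exactly. The analysis uses a uniqueness assumption, a coupling of the noise, correction vectors that keep the optimizer in place, and two auxiliary ``uncut'' programs. It also has a gap. It treats only an increase in an edge weight, and the corresponding inequality for a decrease is false (Appendix~\ref{app:example}). We know of no other proof of the theorem. The recent synthetic graphs with nearly linear error~\cite{EKK26,LM26} satisfy only approximate differential privacy.

\paragraph{Exponential Mechanism.}
In~\cite{CDFZ}, the exponential mechanism~\cite{MT07} over \emph{integral} cuts serves as an inefficient benchmark. Over \emph{fractional} cuts it is log-concave, and its dimension is at most $nk$. This is the route we take.

The general method is established. The closest earlier work is that of Bassily, Smith and Thakurta~\cite{BST14}, who minimize a convex function privately by extending it to a cube and running the grid walk of Applegate and Kannan~\cite{AK91}. Convex programs are used as scores in~\cite{HKM22}, and together with a public decoder in~\cite{CSS26}. Our contribution is to apply the method to the simplex embedding, in a form plain enough to prove in full, and to handle unbounded weights with no loss in the ratio.

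\subsection{Our results}

\begin{theorem}[Informal]\label{thm:informal}
Multiway cut on weighted graphs has a polynomial-time $(\eps,0)$-differentially private algorithm with expected cost at most $1.2965\cdot\OPT+O(nk/\eps)$.
\end{theorem}

This implies the main theorem of~\cite{CDFZ} (Theorems 1 and 13 there, likewise argued in expectation) and removes a factor $\log k$; see Table~\ref{tab}.

The proof consists of three lemmas. Like~\cite{CDFZ}, it uses linear programming, the basic rules of differential privacy and the non-private rounding theorem. Beyond these it uses two classical inequalities, stated in Section~\ref{sec:prelim}. It assumes no theorem on log-concave sampling or private optimization, and nothing from~\cite{CDFZ}. The running time is a polynomial of high degree, which we have not tried to reduce.

\begin{table}[h]
\centering
\caption{Upper bounds for multiway cut under $(\eps,0)$-differential privacy.}\label{tab}
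\smallskip
\begin{tabular}{|c|c|c|}
\hline
Reference & Expected cost & Efficient?\\
\hline
Exponential mechanism on integral cuts & $\OPT+O(n\log k/\eps)$ & No\\
\cite{DMN23} & $2\,\OPT+O(n\log^2k/\eps)$ & Yes\\
\cite{CDFZ} (see Appendix~\ref{app:example}) & $1.2965\,\OPT+O(nk\log k/\eps)$ & Yes\\
Theorem~\ref{thm:informal} & $1.2965\,\OPT+O(nk/\eps)$ & Yes\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

The vertex set $[n]$ and the terminals $t_1,\dots,t_k$, where $2\le k\le n$, are public. The private input is a vector $w\ge0$ of weights on the $m=\binom n2$ vertex pairs.

\begin{definition}[Edge-level differential privacy]
Two weight vectors are \emph{neighboring} if they differ in one coordinate, by at most one. An algorithm $\mathcal A$ is \emph{$\eps$-DP} if $\Pr[\mathcal A(w)\in S]\le e^\eps\Pr[\mathcal A(w')\in S]$ for all neighboring $w,w'$ and all events $S$.
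\end{definition}

We use three basic rules~\cite{DMNS06,DR14}. Post-processing preserves privacy. Privacy parameters add under adaptive composition. Adding independent Laplace noise $\Lap(1/\alpha)$ to each coordinate of a query of $\ell_1$-sensitivity one is $\alpha$-DP; this noise has mean absolute value $1/\alpha$. As in~\cite{CDFZ}, a draw from an explicit one-dimensional distribution counts as one step.

\begin{definition}[Simplex embedding and multiway cut]
Let $\Delta_k\subset\mathbb R^k$ be the probability simplex, and put
\[
K=\{x\in(\Delta_k)^n: x_{t_i}=\mathbf e_i\text{ for all }i\}\subseteq[0,1]^{nk},
\qquad
\cost_w(x)=\frac12\sum_{\{u,v\}}w_{uv}\|x_u-x_v\|_1 .
\]
A \emph{multiway cut} is an integral point $y\in K$, and $\cost_w(y)$ is the weight of the pairs it separates. The least cost of a multiway cut is $\OPT(w)$.
\end{definition}

Every pair has length $\frac12\|x_u-x_v\|_1\in[0,1]$, so
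\begin{equation}\label{eq:sens}
|\cost_w(x)-\cost_{w'}(x)|\le\|w-w'\|_1\qquad\text{for all }x\in K.
\end{equation}
Throughout, $\rho=1.2965$.

\begin{fact}[Rounding \cite{SV14}]\label{fact:round}
There is a polynomial-time randomized algorithm that, given only $x\in K$, returns a multiway cut $y$ with $\E\,\cost_w(y)\le\rho\,\cost_w(x)$ for every $w\ge0$.
\end{fact}

\begin{fact}[Pr\'ekopa's inequality \cite{Pre71}]\label{fact:prekopa}
If a probability measure $\mu$ on $\mathbb R^d$ has a log-concave density, then $\mu((1-t)U+tW)\ge\mu(U)^{1-t}\mu(W)^t$ for all nonempty compact sets $U,W$ and all $0<t<1$.
\end{fact}

\begin{fact}[Cheeger's inequality for Markov chains \cite{SJ89}]\label{fact:cheeger}
Let $P$ be a finite Markov chain with $P(z,z)\ge\frac12$ for all $z$, reversible with respect to a positive distribution $\pi$. Suppose that $0<\Phi\le1$ and that every set $A$ of states satisfies
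\[
\sum_{z\in A,\,z'\notin A}\pi(z)P(z,z')\ge\Phi\min\{\pi(A),1-\pi(A)\}.
\]
Then $|P^T(z,z')/\pi(z')-1|\le e^{-T\Phi^2/2}/\min\pi$ for all states $z,z'$ and all $T\ge 0$.
\end{fact}

\section{The Grid Walk and Its Analysis}\label{sec:walk}

Let $Q=[0,1]^d$, and let $f:Q\to\mathbb R$ be convex and $L$-Lipschitz in $\ell_1$, where $L$ is a positive integer. Put $N=dL$. Divide $Q$ into $N^d$ closed cubical cells of side $1/N$, and let $\pi(z)\propto e^{-f(z)}$ be a distribution on their centers.

\begin{tcolorbox}[colback=white]
\begin{center}\textbf{\emph{Algorithm 1: The grid walk}}\end{center}
Start at a fixed center $z$, repeat the following $T$ times, and output $z$.
\begin{enumerate}
\item With probability $\frac12$, do nothing.
\item Otherwise, choose one of the $2d$ points $z'=z\pm\mathbf e_j/N$ uniformly. If $z'\in Q$, move to it with probability $\min\{1,e^{f(z)-f(z')}\}$.
\end{enumerate}
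\end{tcolorbox}

Guarantees of the following kind appear in~\cite{AK91,KV06,BST14}. To prove the first, we shrink the cube toward a set, following Bobkov's approach to isoperimetry~\cite{Bob99}. To prove the second, we shrink it toward a point.

\begin{lemma}\label{lem:walk}
Let $0<\eta\le\frac12$ and $T=\lceil2(43dN)^2(d\ln N+N+\ln(2/\eta))\rceil$. The output distribution $\nu$ of Algorithm 1 satisfies
\[
\textup{(a)}\ \ e^{-\eta}\pi\le\nu\le e^{\eta}\pi,
\qquad\qquad
\textup{(b)}\ \ \E_\nu f\le\min_Qf+2d+4.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the probability measure on $Q$ with density $g\propto e^{-f}$. On each cell, $f$ is within $Ld/(2N)=\frac12$ of its value at the center. Applying this to both the numerator and the normalizing constant gives
\begin{equation}\label{eq:compare}
e^{-1}N^d\pi(z)\le g(s)\le eN^d\pi(z)\qquad\text{for all $s$ in the cell of $z$.}
\end{equation}

(a) Adjacent centers satisfy $\pi(z)P(z,z')=\min\{\pi(z),\pi(z')\}/(4d)$, so the walk is reversible. Let $A$ be a nonempty proper set of centers, and let $U$ be the union of its cells. The hypothesis of Fact~\ref{fact:cheeger} is symmetric in $A$ and its complement, so in checking it we may assume $\mu(U)\le\frac12$.

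For small $t>0$, put $U_t=(1-t)U+tQ\subseteq Q$. Fact~\ref{fact:prekopa} gives $\mu(U_t)\ge\mu(U)^{1-t}\ge2^t\mu(U)$, and hence
\[
\mu(U_t\setminus U)\ge t\,\mu(U)\ln2 .
\]
Every point of $U_t$ is within $\ell_\infty$-distance $t$ of $U$. Discard the points that are within $t$ of grid hyperplanes in two different coordinates; they have measure $O(t^2)$. The rest of $U_t\setminus U$ is covered by slabs of thickness $t$ on the facets that separate a cell of $A$ from a cell outside $A$. Such a facet has area $N^{1-d}$ and belongs to both cells. Dividing by $t$, letting $t\to0$, and using~\eqref{eq:compare} on both sides, we get
\[
\frac{\ln2}{e}\,\pi(A)\le\mu(U)\ln2
\le eN\sum_{\substack{z\in A,\ z'\notin A\\ \text{adjacent}}}\min\{\pi(z),\pi(z')\}
=4edN\sum_{z\in A,\,z'\notin A}\pi(z)P(z,z').
\]
Since $4e^2/\ln2<43$, Fact~\ref{fact:cheeger} applies with $\Phi=1/(43dN)$. The function $f$ varies by at most $Ld=N$, so $\min\pi\ge N^{-d}e^{-N}$. Our choice of $T$ therefore gives $|\nu/\pi-1|\le\eta/2$, which implies (a).

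(b) Subtracting a constant, assume that $\min_Qf=f(s^*)=0$. The map $s\mapsto(s+s^*)/2$ sends $Q$ into itself and has Jacobian $2^{-d}$. By convexity, $f((s+s^*)/2)\le f(s)/2$. Thus $\int_Qe^{-f}\ge2^{-d}\int_Qe^{-f/2}$, that is, $\E_\mu e^{f/2}\le2^d$.

By (a) and~\eqref{eq:compare}, $\nu(z)$ is at most $e^{3/2}$ times the $\mu$-measure of the cell of $z$, and $f(z)\le f(s)+\frac12$ on that cell. Hence $\E_\nu e^{f/2}\le e^{7/4}2^d$. Jensen's inequality gives $\E_\nu f\le2d\ln2+\frac72\le2d+4$.
\end{proof}

\section{Sampled Simplex Embedding and Multiway Cut}\label{sec:main}

We now prove the formal version of Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a polynomial-time $\eps$-DP algorithm that, on any weights $w\ge0$, outputs a multiway cut $y$ with
\[
\E\,\cost_w(y)\le1.2965\cdot\OPT(w)+\frac{13nk+31}{\eps}.
\]
\end{theorem}

\subsection{Technical overview}

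The walk is fast when the weights are polynomially bounded, and for such weights it is enough to sample and round. For general weights we cap each one at a public threshold $M$. Capping can misjudge only cuts that cost more than $M$. At that scale we can afford noise on every pair, which gives a fallback cut. We then privately choose the cheaper of the two cuts. (Heavy edges are also treated separately, with Laplace noise, in~\cite{EKK26,LM26}.) Fix
\[
\alpha=\eps/5,\qquad M=4n^4/\alpha .
\]

\subsection{Private simplex embedding for bounded weights}

\begin{tcolorbox}[colback=white]
\begin{center}\textbf{\emph{Algorithm 2: Sampling a simplex embedding}}\end{center}
\begin{enumerate}
\item \textbf{Input:} weights $c$ with all entries in $[0,M]$.
\item \textbf{Sampling:} Run Algorithm 1 with $d=nk$, $L=\alpha nM=4n^5$, $\eta=\min\{\alpha,1\}/2$, and
\[
f_c(s)=\alpha\cdot\min_{x\in K}\bigl(\cost_c(x)+nM\|x-s\|_1\bigr).
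\]
\item \textbf{Output:} a point $\hat x\in K$ nearest in $\ell_1$ to the sampled center $z$, chosen by a rule that does not depend on $c$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:embed}
Algorithm 2 runs in polynomial time, is $3\alpha$-DP, and satisfies
\[
\E\,\cost_c(\hat x)\le\OPT(c)+(2nk+4)/\alpha .
\]
\end{lemma}

\begin{proof}
The function $f_c$ is convex, as a partial minimum of a jointly convex function over a convex set. It is $L$-Lipschitz, as a minimum of $L$-Lipschitz functions. So Lemma~\ref{lem:walk} applies. The walk takes polynomially many steps, and evaluating $f_c$ and finding $\hat x$ are linear programs.

\emph{Privacy.} For neighboring $c,c'$, inequality~\eqref{eq:sens} gives $|f_c-f_{c'}|\le\alpha$ everywhere, so $\pi_c\le e^{2\alpha}\pi_{c'}$. By Lemma~\ref{lem:walk}(a), $\nu_c\le e^{2\alpha+2\eta}\nu_{c'}\le e^{3\alpha}\nu_{c'}$. Step 3 is post-processing.

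\emph{Utility.} Every weighted degree is at most $nM$, so $\cost_c$ is $(nM/2)$-Lipschitz in $\ell_1$. For each $x\in K$, the choice of $\hat x$ gives $\|\hat x-x\|_1\le2\|x-z\|_1$, and therefore $\cost_c(\hat x)\le\cost_c(x)+nM\|x-z\|_1$. Minimizing over $x$ yields $\cost_c(\hat x)\le f_c(z)/\alpha$. Taking $s=x$ to be an optimal cut shows that $\min_Qf_c\le\alpha\,\OPT(c)$. Now apply Lemma~\ref{lem:walk}(b).
\end{proof}

\subsection{A fallback for large weights}

The standard device of guessing the heaviest edge of an optimal solution improves the ratio slightly. When the optimum is large, this gain pays for noise on all $m$ pairs.

\begin{lemma}\label{lem:fallback}
There is a polynomial-time $\alpha$-DP algorithm that outputs a multiway cut $y$ with $\E\,\cost_w(y)\le\max\{\rho\,\OPT(w),M\}$.
\end{lemma}

\begin{proof}
Add independent $\Lap(1/\alpha)$ noise to all $m$ weights, and replace negative results by zero. The resulting vector $\tilde w$ is $\alpha$-DP, and $\E\|\tilde w-w\|_1\le m/\alpha$. For each pair in turn, set its weight in $\tilde w$ to zero, minimize the cost over $K$ by linear programming, and round by Fact~\ref{fact:round}. Output the cheapest of these $m$ cuts under $\tilde w$. All of this is post-processing.

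Fix $\tilde w$. An optimal cut for $\tilde w$ separates some pair of weight $a\ge\OPT(\tilde w)/m$. The run for this pair has expected $\tilde w$-cost at most
\[
a+\rho(\OPT(\tilde w)-a)\le(\rho-\gamma)\OPT(\tilde w),\qquad\text{where }\gamma=(\rho-1)/m .
\]
Apply~\eqref{eq:sens} to the output and to an optimal cut for $w$, and average over $\tilde w$. With $\tau=3m/(\gamma\alpha)$, we obtain\footnote{The constant $3$ leaves room to round $\tilde w$ to the nearest multiples of $1/(4\alpha)$, so the linear programs need only finite precision.}
\[
\E\,\cost_w(y)\le(\rho-\gamma)\OPT(w)+\frac{3m}{\alpha}=(\rho-\gamma)\OPT(w)+\gamma\tau\le\rho\max\{\OPT(w),\tau\}.
\]
Finally, $\rho/(\rho-1)\le5$ and $m\le n^2/2$ give $\rho\tau\le15m^2/\alpha\le M$.
\end{proof}

\subsection{Combining the two cuts: Proof of Theorem~\ref{thm:main}}

\begin{tcolorbox}[colback=white]
\begin{center}\textbf{\emph{Algorithm 3: Multiway cut with pure privacy}}\end{center}
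\begin{enumerate}
\item Run Algorithm 2 on the weights $c_{uv}=\min\{w_{uv},M\}$. Round its output by Fact~\ref{fact:round} to get a cut $y_1$.
\item Independently, run the algorithm of Lemma~\ref{lem:fallback} on $w$ to get a cut $y_2$.
\item Draw $\xi\sim\Lap(1/\alpha)$. Output $y_1$ if $\cost_w(y_1)-\cost_w(y_2)+\xi\le0$, and $y_2$ otherwise.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All three steps take polynomial time. Capping preserves the neighboring relation. For fixed cuts, $\cost_w(y_1)-\cost_w(y_2)$ has sensitivity at most one, since each weight has coefficient $-1$, $0$ or $1$. The total privacy parameter is thus $3\alpha+\alpha+\alpha=\eps$.

Step 3 selects the more expensive cut only if the two costs differ by at most $|\xi|$. Averaging first over $\xi$ and $y_2$, which are independent of $y_1$, we find that the output $y$ satisfies
\[
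\E\,\cost_w(y)\le\E_{y_1}\min\bigl\{\cost_w(y_1),\ \E\,\cost_w(y_2)\bigr\}+1/\alpha .
\]
If $\E\,\cost_w(y_2)\le\rho\,\OPT(w)$, we are done. Otherwise $\E\,\cost_w(y_2)\le M$, by Lemma~\ref{lem:fallback}. Now $\min\{\cost_w(y_1),M\}\le\cost_c(y_1)$: if $y_1$ separates a capped pair then $\cost_c(y_1)\ge M$, and if it does not then $\cost_c(y_1)=\cost_w(y_1)$. By Fact~\ref{fact:round}, Lemma~\ref{lem:embed} and $\OPT(c)\le\OPT(w)$,
\[
\E\,\cost_w(y)\le\E\,\cost_c(y_1)+\frac1\alpha
\le\rho\,\OPT(w)+\frac{\rho(2nk+4)+1}{\alpha}
\le\rho\,\OPT(w)+\frac{13nk+31}{\eps}.\qedhere
\]
\end{proof}

\begin{remark}
After adjusting constants, the proof works for any rounding that satisfies Fact~\ref{fact:round} with a constant $\rho>1$. In particular, the improved schemes of~\cite{BHPZ26} can be substituted.
\end{remark}

\appendix

\section{The Perturbed Linear Program Is Not Purely Private}\label{app:example}

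This appendix is not used in the proof above. The algorithm of~\cite[Section 4.2]{CDFZ} adds independent Laplace noise $Z_{i,u}$ to the weight between each terminal $t_i$ and each non-terminal $u$, and outputs an optimal embedding. Since $\frac12\|x_{t_i}-x_u\|_1=1-x_{u,i}$, its output minimizes
\[
H(x)=\cost_w(x)-\sum_{i,u}Z_{i,u}\,x_{u,i}\qquad\text{over }x\in K.
\]
Section 4.3.1 of~\cite{CDFZ} asserts that this output is $\eps$-DP, and the main theorem is deduced by post-processing.

\begin{proposition}
For $k=3$, $n=6$ and any scale of the Laplace noise, releasing a minimizer of $H$ is not $\eps$-DP for any finite $\eps$.
\end{proposition}

\begin{proof}
Call the non-terminals $u_1,u_2,u_3$. We compare the path $u_1u_2u_3$ with the triangle on these vertices, both with unit weights and no other edges. The two inputs are neighboring.

\emph{On the path, the output is almost surely integral.} Given $x\in K$, draw a label for $u_2$ from the distribution $x_{u_2}$. For $j=1,3$, draw the label of $u_j$ conditionally on it, using a maximal coupling of $x_{u_j}$ and $x_{u_2}$. This random cut has mean $x$, and it separates each edge $uv$ of the path with probability exactly $\frac12\|x_u-x_v\|_1$. Its expected $H$-value is therefore $H(x)$. Almost surely the $27$ cuts have distinct $H$-values, and then the best cut is the only minimizer in $K$.

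\emph{On the triangle, the output is non-integral with positive probability.} Suppose that $Z_{i,u_i}=-2$ for $i=1,2,3$ and that the other noise values are zero. Every cut either gives some $u_i$ the label $i$ or separates at least two edges of the triangle. In both cases $H\ge2$. Placing each $u_i$ midway between the two terminals other than $t_i$ gives $H=\frac32$. This strict gap persists on an open set of noise values, which has positive probability.

The event that the output is non-integral thus has probability zero on one input and positive probability on its neighbor.
\end{proof}

The step that fails in~\cite[Section 4.3.1]{CDFZ} is the reduction to a weight change of $\Delta=1$. An increase adds the convex term $\|x_u-x_v\|_1$, and a linear correction can make any given point a minimizer of that term. A decrease adds a concave term, for which such a correction need not exist at a fractional point. The example concerns only the fractional output, and we make no claim about the privacy of its rounded version. The statement of the main theorem of~\cite{CDFZ} holds by Theorem~\ref{thm:main}.

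\end{document}
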